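# Sharp convexity conditions for chance constraints with elliptical and skewed rows and decision-dependent copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint linear chance constraints whose rows are coupled by a Gumbel–Hougaard copula with a decision-dependent parameter $1/\kappa(x)$. The existing convexity theorem requires $d\,\kappa\nabla^2\kappa\succeq\nabla\kappa\nabla\kappa^T$, with a constant $d$ that vanishes as the probability level tends to one. For Gaussian, Laplace and related rows we prove convexity with $d=1/2$, that is, for every concave copula parameter, and at a lower probability threshold. The constant $1/2$ is best possible, and the Gaussian threshold is asymptotically best possible. For Student rows no positive $d$ suffices by itself. When the threshold may depend on the whole instance, we remove the curvature assumption altogether. This last result extends to generalized hyperbolic rows with exponential tails and arbitrary skewness.

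## 1 Introduction

Let $X\subseteq\mathbb R^N$ be closed and convex, let $D\in\mathbb R^K$, and let $V$ be a random matrix with rows $v_1,\dots,v_K$. This paper concerns the problem

$$\min c^Tx\quad\text{s.t.}\quad \mathbb P(Vx\le D)\ge p,\quad x\in X. \tag{1}$$

Put $P_i(x):=\mathbb P(v_i^Tx\le D_i)$. The law of each row is fixed. The dependence between the rows is given by a Gumbel–Hougaard copula whose parameter $1/\kappa(x)\ge1$ may change with the decision. The feasible set is therefore

$$S(p):=\{x\in X:\mathcal P(x)\ge p\},\qquad \mathcal P(x):=\exp\Big(-\Big[\sum_{i=1}^K(-\ln P_i(x))^{1/\kappa(x)}\Big]^{\kappa(x)}\Big). \tag{2}$$

It is called *eventually convex* if it is convex for all $p$ close to one.

The feasible set of (1) is convex for $p\ge1/2$ in the case of one Gaussian row [1], and of Gaussian rows with proportional covariance blocks [2]. Henrion and Strugarek proved eventual convexity for independent Gaussian rows [3] and brought copulas into the subject [4]. Cheng, Houda and Lisser [5] treated elliptical rows with an Archimedean copula. General criteria were given in [6, 7], and the concavity of Gaussian probability functions was analysed by Minoux and Zorgati [8].

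Decision-dependent copulas were studied by Nguyen, Lisser and Liu [9] and by Zhang and Lisser [10], which is the closest work. Its main result [10, Theorem 14] asserts that $S(p)$ is convex under two conditions. The level $p$ must be so high that every $P_i$ is concave on the convex hull of $S(p)$, and

$$d\,\kappa\,\nabla^2\kappa\succeq\nabla\kappa\,\nabla\kappa^T. \tag{3}$$

Here $d$ is the constant of [10, Lemma 9]. The value constructed there depends on an auxiliary weight $y\in(0,1)$ and is at most $y\ln(1/y)\ln(1/p)$. It is below $0.012$ at $p=0.97$. Moreover, the proof needs one value for all $y$, and none exists, because the ratio $\varphi_1/\varphi_2$ of that lemma tends to zero as $y\uparrow1$. So the admissible values of $d$ remain to be found. The best threshold for the convexity of $S(p)$ itself is also asked for in [10].

We address both questions. Let $m:=\max_i(\mu_i^T\Sigma_i^{-1}\mu_i)^{1/2}$, where $\mu_i$ and $\Sigma_i$ are the location and scale of $v_i$. Let $\kappa\le\bar\kappa\le1$, and let $\Phi$ be the standard normal distribution function.

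1. Theorem 5 gives a convexity condition that does not involve $N$, $K$ or $D$. For Gaussian, Laplace, logistic and symmetric hyperbolic marginals it allows $d=1/2$, at levels below the threshold of [10] (Corollary 1). The threshold is lower even for independent rows.
2. Theorem 7 shows that $1/2$ cannot be increased. For Gaussian rows and $m\to\infty$, the largest risk $1-p$ that guarantees convexity is asymptotic to $(2/e^2)^{\bar\kappa}(1-\Phi(m))$. The threshold of [10] corresponds to $e^{-2}(1-\Phi(m))$. For Student rows, the assertion of [10, Theorem 14] about the set (2) fails for every $d>0$.
3. Theorem 8 proves eventual convexity for every smooth $\kappa$, without (3), and covers Student rows. Theorem 9 treats parameters that depend only on the direction of $x$.

For skewed rows, convexity is known under additional conditions [11, 12]. The statements in [10] require skewness orthogonal to $X$, or a bounded mean mixture, or a sign condition on a compact $X$ that misses the origin. The recent paper [13] treats separable constraints, and notes that in (1) the skewness depends on the decision. Theorem 11 handles this dependence for arbitrary skewness vectors.

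We do not prove concavity row by row. We deform the copula until a segment just touches the boundary of the feasible set, and then exclude the contact by a sharp inequality for probability vectors. This inequality tolerates one nonconvex summand. That phenomenon is known from the work of Debreu and Koopmans [14] on additively decomposed quasiconvex functions.

Section 2 treats elliptical rows and Section 3 skewed rows. Section 4 contains examples. The proofs of three technical lemmas are in the appendices.

## 2 Eventual convexity with elliptical rows and copulas

Sections 2.1 and 2.2 fix the notation and reduce convexity to a statement about one point. Sections 2.3 and 2.4 estimate the contributions of the rows and of the copula. Sections 2.5–2.7 contain the theorems.

### 2.1 Preliminaries

Throughout, $K\ge2$, $1/2\le p<1$, and $o$ is the origin. The function $\kappa$ is $C^2$ on $X\setminus\{o\}$, with values in $(0,\bar\kappa]$. We have $\mathcal P(o)=1$ if $D\ge0$ and $\mathcal P(o)=0$ otherwise. A prime on a function of $x$ denotes its derivative along a line $r\mapsto x+rw$ with $w\ne o$. The row index is dropped when only one row is involved.

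In this section $v_i$ is elliptical, with location $\mu_i$ and positive definite scale matrix $\Sigma_i$. Put

$$\sigma_i(x):=\sqrt{x^T\Sigma_ix},\qquad g_i(x):=\frac{D_i-\mu_i^Tx}{\sigma_i(x)},\qquad m_i:=\sqrt{\mu_i^T\Sigma_i^{-1}\mu_i}.$$

Then $|\mu_i^Tx|\le m_i\sigma_i(x)$. For $x\ne o$ we have $P_i(x)=F_i(g_i(x))$, where $F_i$ is a symmetric distribution function.

**Assumption A.** Each $F_i$ is continuous and has a positive $C^1$ density $f_i$ on $(0,\infty)$.

This assumption is in force throughout Section 2. Define

$$t_i:=F_i^{-1}(p),\quad M_i:=\frac{1-F_i}{f_i},\quad \Lambda_i:=-\ln(-\ln F_i),\quad \ell_i(t):=\Lambda_i(t)-\Lambda_i(t_i).$$

Thus $M_i$ is the Mills ratio. For $t>m_i$ define

$$c_i(t):=\frac{\Lambda_i''(t)}{\Lambda_i'(t)^2}+\frac{2}{(t-m_i)\Lambda_i'(t)},\qquad \tilde c_i(t):=\frac{2M_i(t)}{t-m_i}-M_i'(t).$$

Let $u:=-\ln F$ and $j:=u/(e^u-1)$. Since $M'=-1-Mf'/f$, differentiation gives

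$$\Lambda'=\frac1{jM},\qquad \frac{\Lambda''}{\Lambda'^2}=1-u-j-jM',\qquad c=1-u-j+j\tilde c. \tag{4}$$

As $1-u<j<1$, it follows that

$$\Lambda'>1/M,\qquad \Lambda''/\Lambda'^2<\max\{-M',0\},\qquad c<\max\{\tilde c,0\}. \tag{5}$$

### 2.2 Reformulation of the constraint

Put $s_i:=-\ln(-\ln P_i)$ and, for $0<\vartheta\le1$,

$$T_\vartheta(x):=\sum_{i=1}^K\Big(\frac{\ln P_i(x)}{\ln p}\Big)^{1/(\vartheta\kappa(x))}.$$

Then $\mathcal P\ge p$ if and only if $T_1\le1$, and likewise with strict inequalities.

**Definition 1.** A segment $I$ with distinct endpoints in $S(p)$ is *regular* if every $P_i$ is continuous and greater than $p$ on $I$, and every $s_i$ is $C^2$ on $I\setminus\{o\}$.

For elliptical rows, $I$ is regular whenever $o\notin I$ or $D>0$. Indeed, at a nonzero feasible point all $P_i$ are below $1$, so $K\ge2$ forces all of them to exceed $p$. This means $\mu_i^Tx+t_i\sigma_i(x)<D_i$. That condition is convex, and it also holds at $o$ when $D>0$.

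**Definition 2.** A point $x\ne o$ in the relative interior of a regular segment is a *contact point* if, for some $\vartheta\in(0,1]$, the quantities

$$k:=\vartheta\kappa,\qquad h_i:=\frac{s_i+\ln(-\ln p)}{k},\qquad y_i:=e^{-h_i},\qquad z_i:=k'h_i-s_i'$$

satisfy at $x$

$$\sum_iy_i=1,\qquad\sum_iy_iz_i=0,\qquad Q:=\sum_iy_i\Big(\frac{z_i^2}{k}+k''h_i-s_i''\Big)\le0. \tag{6}$$

The derivatives are taken along the segment.

**Lemma 1.** *If a regular segment $I$ has no contact point, then $\mathcal P>p$ on its relative interior.*

*Proof.* By compactness, $\ln P_i/\ln p\le a<1$ on $I$ for some $a>0$. The function $T_\vartheta(x)$ is continuous on $(0,1]\times I$. If $o\in I$, its value there is $0$, because $T_\vartheta\le\sum_i\ln P_i/\ln p$.

Suppose that $T_1\ge1$ at an interior point. If $\max_IT_1=1$, take $\vartheta=1$. Otherwise, since $\max_IT_\vartheta\le Ka^{1/\vartheta}\to0$ as $\vartheta\downarrow0$, there is $\vartheta<1$ with $\max_IT_\vartheta=1$. At the endpoints we then have $T_\vartheta\le a^{1/\vartheta-1}T_1<1$. In both cases $T_\vartheta$ attains its maximum $1$ at an interior point $x\ne o$.

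Now $T_\vartheta=\sum_ie^{-h_i}$, with $kh_i'=-z_i$ and $kh_i''=s_i''-k''h_i-2k'h_i'$. Hence

$$kT_\vartheta'=\sum_iy_iz_i,\qquad kT_\vartheta''+2k'T_\vartheta'=Q. \tag{7}$$

At $x$ we have $T_\vartheta'=0$ and $T_\vartheta''\le0$, so $x$ is a contact point. ∎

### 2.3 Concavity estimates for the rows

Put $\beta:=\sigma'/\sigma$ and $\tau:=\sqrt{\sigma''/\sigma}$, so that $\beta^2+\tau^2=\sigma(w)^2/\sigma(x)^2$. Let $\beta_0,\tau_0$ be the same quantities for the Euclidean norm. Then $w_\perp:=w-\beta_0x$ is orthogonal to $x$, and $\|w_\perp\|=\tau_0\|x\|$. Below, $\Lambda$ and $c$ are evaluated at $g(x)$.

**Lemma 2.** *Let $x\ne o$. If $g>0$, then*

$$-s''=-\frac{\Lambda''}{\Lambda'^2}s'^2+2\beta s'+g\Lambda'\tau^2. \tag{8}$$

*If $g>m$, then*

$$-s''\ge-c\,s'^2+(g-m)\Lambda'\tau^2,\qquad (g-m)|\beta|\le|g'|+m\tau. \tag{9}$$

*If $\Sigma$ has condition number at most $\omega$, then*

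$$(\beta-\beta_0)^2\le\frac{(\omega-1)^2}{4\omega}\tau^2,\qquad\tau^2\ge\frac{\tau_0^2}{\omega}. \tag{10}$$

The proof is in Appendix A. Without the term in $\tau^2$, the first inequality of (9) is a pointwise form of the generalized concavity in [10, Theorem 6]. The first inequality of (10) is a form of Wielandt's inequality.

### 2.4 Convexity estimates for the copula

The next inequality is the source of our sharp constants.

**Lemma 3.** *Let $y_1,\dots,y_K>0$ sum to one, let $h_i=-\ln y_i$, and let $0<d<1/\ln2$. If $\sum_iy_iz_i=0$ and $q\in\mathbb R$, then*

$$\sum_iy_i\frac{(z_i-qh_i)^2}{1+d(h_i-\ln2)}\le\sum_iy_iz_i^2+\frac{q^2}{d}\sum_iy_ih_i. \tag{11}$$

*Proof.* Put $b:=\ln2$, $a:=1/d-b>0$, $\zeta_i:=z_i+qa$ and $\bar\zeta:=\sum_iy_i\zeta_i=qa$. The denominators in (11) equal $d(a+h_i)$, and $z_i-qh_i=\zeta_i-q(a+h_i)$. After expansion, the right side of (11) minus the left side equals

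$$\frac ba\bar\zeta^2+\sum_iy_i\zeta_i^2\,\frac{h_i-b}{a+h_i}. \tag{12}$$

This is nonnegative if all $y_i\le1/2$. Otherwise let $y_1>1/2$, so that $h_1<b<h_i$ for $i\ge2$. The Cauchy–Schwarz inequality applied to $y_1\zeta_1=\bar\zeta-\sum_{i\ge2}y_i\zeta_i$ gives

$$y_1^2\zeta_1^2\le\Big[\frac ab+\sum_{i\ge2}y_i\frac{a+h_i}{h_i-b}\Big]\Big[\frac ba\bar\zeta^2+\sum_{i\ge2}y_i\zeta_i^2\frac{h_i-b}{a+h_i}\Big].$$

Hence (12) is nonnegative if the first bracket is at most $y_1(a+h_1)/(b-h_1)$. Since $a+h_i=1/d+(h_i-b)$, this requirement is equivalent to

$$\sum_{i=1}^K\frac{y_i}{\ln(2y_i)}\ge\frac1{\ln2}. \tag{13}$$

Write $2y_1=1+\varepsilon$ with $0<\varepsilon<1$. Then $2y_i\le1-\varepsilon$ for $i\ge2$, so the left side of (13) is at least

$$\frac12\Big[\frac{1+\varepsilon}{\ln(1+\varepsilon)}+\frac{1-\varepsilon}{\ln(1-\varepsilon)}\Big]=\int_1^2\frac{(1+\varepsilon)^r-(1-\varepsilon)^r}{2\varepsilon}\,dr.$$

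For $1\le r\le2$ the numerator is concave in $\varepsilon\in[0,1]$ and vanishes at $0$. It is therefore at least $2^r\varepsilon$. The integral is thus at least $\int_1^22^{r-1}dr=1/\ln2$. ∎

When $\kappa$ has no convexity we use the following lemma instead. Like Lemma 1, it does not require elliptical rows.

**Lemma 4.** *Let $L_1,L_2\ge0$, $0\le\eta<1/\bar\kappa$, and*

$$E>L_2\ln K+\frac{\eta}{1-\eta\bar\kappa}L_1^2(1+\ln K)^2. \tag{14}$$

*Suppose that at a point of a regular segment there are $b\in\mathbb R$ and $\rho\ge0$ such that*

$$|\kappa'|\le L_1\rho,\qquad\kappa''+2b\kappa'\ge-L_2\rho^2,\qquad -s_i''-2bs_i'\ge-\eta s_i'^2+E\rho^2\quad(1\le i\le K).$$

*If $\rho>0$, or if some $s_i'\ne0$, then this point is not a contact point.*

*Proof.* Assume (6). Adding $2b\sum_iy_iz_i=0$ to $Q$ gives

$$Q=\sum_iy_i\Big(\frac{z_i^2}{k}+(k''+2bk')h_i-s_i''-2bs_i'\Big).$$

If $\rho=0$, then $z_i=-s_i'$ and $Q\ge(1/k-\eta)\sum_iy_is_i'^2>0$.

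Let $\rho>0$. By the Cauchy–Schwarz inequality,

$$\eta s_i'^2=\eta(k'h_i-z_i)^2\le\frac{z_i^2}{k}+\frac{\eta}{1-\eta k}k'^2h_i^2.$$

The functions $\ln t$ and $(1+\ln t)^2$ are concave on $[1,\infty)$. Jensen's inequality at the points $1/y_i$ gives $\sum_iy_ih_i\le\ln K$ and $\sum_iy_ih_i^2\le(1+\ln K)^2$. Hence (14) implies $Q>0$. Both cases contradict (6). ∎

### 2.5 Convexity of $S(p)$

**Assumption B($d$).** Along every segment of $X$, away from $o$, we have $d\,\kappa\kappa''\ge\kappa'^2$.

This follows from (3), and it becomes weaker as $d$ grows. Assumption B($0$) covers constant $\kappa$. Assumption B($1/2$) says that $(1/\kappa)''\le0$, so it holds whenever the copula parameter $1/\kappa$ is concave.

**Theorem 5 (main theorem).** *Let Assumption B($d$) hold with $0\le d<1/\ln2$. Suppose that for every $i$ we have $t_i>m_i$ and*

$$c_i(t)\,\big[(1-d\ln2)\,\bar\kappa+d\,\ell_i(t)\big]<1\qquad\text{for all }t>t_i. \tag{15}$$

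*Then $S(p)$ is convex. Moreover, $\mathcal P>p$ on the open segment between any two distinct points of $S(p)$.*

*Proof.* If some $D_i\le0$, then $g_i\le m_i<t_i$, and so $S(p)\subseteq\{o\}$. Let $D>0$. Then all segments between feasible points are regular, and by Lemma 1 it suffices to exclude contact points.

At a contact point we have $g_i>t_i$ and $kh_i=\ell_i(g_i)$. Put $a_i:=1+d(h_i-\ln2)>0$ and write $c_i$ for $c_i(g_i)$. Since $k\le\bar\kappa$, condition (15) gives $kc_i<1/a_i$.

If $d>0$, then $kk''\ge k'^2/d$, and Lemma 3 with $q=k'$ gives

$$\sum_iy_i(z_i^2+kk''h_i)\ge\sum_iy_i\frac{s_i'^2}{a_i}.$$

If $d=0$, then $k'=k''=0$ and the two sides are equal. Combining this with (9), we obtain

$$kQ\ge\sum_iy_i\Big[\Big(\frac1{a_i}-kc_i\Big)s_i'^2+k(g_i-m_i)\Lambda_i'\tau_i^2\Big].$$

Thus $Q\le0$ forces $g_1'=0$ and $\tau_1=0$. The second inequality of (9) then gives $\beta_1=0$. Hence $\sigma_1(w)=0$, which contradicts $w\ne o$. ∎

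For many distributions, (15) reduces to a test at one point.

**Corollary 1.** *Let Assumption B($1/2$) hold. Suppose that for every $i$ the function $\sqrt{M_i}$ is convex on $[t_i,\infty)$, that $t_i>m_i$, and that*

$$\frac{2M_i(t_i)}{t_i-m_i}-M_i'(t_i)\le\frac2A,\qquad A:=(2-\ln2)\,\bar\kappa+\tfrac12\ln\tfrac1p. \tag{16}$$

*Then the conclusions of Theorem 5 hold at the level $p$ and at all higher levels.*

*Proof.* Fix a row. Put $r:=\sqrt M$, $b(t):=r(t)-(t-m)r'(t)$ and $\varphi(t):=(t-m)/r(t)$. Then $\tilde c=2b/\varphi$ and $\varphi'=b/M$. Convexity of $r$ makes $b$ nonincreasing on $[t_i,\infty)$. Let

$$R(t):=\int_{t_i}^t\frac{1}{M}=\ln\frac{1-p}{1-F(t)}.$$

Condition (16) says that $\varphi(t_i)\ge Ab(t_i)$. For $t\ge t_i$ we therefore have $\varphi(t)\ge b(t)(A+R(t))$, that is,

$$\tilde c(t)\le\frac{2}{A+R(t)}. \tag{17}$$

With $\varepsilon:=-\ln p$ and $u:=-\ln F(t)$,

$$\ell(t)-R(t)=\ln\frac{\varepsilon}{1-e^{-\varepsilon}}-\ln\frac{u}{1-e^{-u}}\le\frac\varepsilon2,$$

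because $1-e^{-\varepsilon}\ge\varepsilon e^{-\varepsilon/2}$ and $1-e^{-u}\le u$. By (5) and (17), $c(t)<2/((2-\ln2)\bar\kappa+\ell(t))$. This is (15) with $d=1/2$. Finally, $A$ decreases with $p$, so (17) shows that (16) persists at higher levels. ∎

**Remark 1.** The function $\sqrt M$ is convex whenever $-f'/f$ is concave on $(0,\infty)$. Indeed, $f(t+r)/f(t)$ is then log-convex in $t$, and so is $M(t)=\int_0^\infty f(t+r)/f(t)\,dr$. This covers the Gaussian, Laplace, logistic and symmetric hyperbolic densities, and those proportional to $e^{-|t|^a}$ with $1\le a\le2$.

**Remark 2.** We compare these conditions with [10]. If some $D_i\le0$, the thresholds there force $S(p)\subseteq\{o\}$. If $D>0$, then [10, Assumption 2] requires, for some $r_i<-1$,

$$t_i>m_i\frac{1-r_i}{-1-r_i}\qquad\text{and}\qquad-\frac{tf_i'(t)}{f_i(t)}\ge1-r_i\quad(t\ge t_i).$$

Here we have used that $\|\mu\|/\sqrt{\lambda_{\mu,\min}}=m$ in the notation of [10, Theorem 6]. These conditions imply

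$$\tilde c_i(t)=1+M_i(t)\Big(\frac{f_i'(t)}{f_i(t)}+\frac2{t-m_i}\Big)\le1\qquad(t\ge t_i).$$

The right side of (16) always exceeds $1.2$. So, for the marginals of Corollary 1, both the condition on $p$ and the condition on $\kappa$ are strictly weaker than in [10]. For constant $\kappa$, (5) shows that the conditions of [10] imply (15) with $d=0$, for every marginal satisfying Assumption A. For Gaussian rows, the best choice of $r_i$ in [10] gives the threshold $\Phi\big((m+\sqrt{m^2+8})/2\big)$, where $m=\max_im_i$.

### 2.6 Best constants and thresholds

The next lemma is a partial converse of the preceding argument. Its proof is in Appendix A.

**Lemma 6.** *Let $F$ be the marginal of a planar spherical law, satisfying Assumption A. Fix $m\ge0$, $d>0$, $p\in(1/2,1)$, $\kappa_0\in(0,1]$ and $q\in\mathbb R$, with $q=0$ if $\kappa_0=1$. Let $y_i,h_i,z_i$ be as in Lemma 3. Suppose that the numbers $t^{(i)}$ defined by $\ell(t^{(i)})=\kappa_0h_i$ exceed $m$, and that*

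$$\sum_iy_i\Big[z_i^2+\frac{q^2h_i}{d}-\kappa_0\,c(t^{(i)})\,(qh_i-z_i)^2\Big]<0. \tag{18}$$

*Then there is an instance with $N=2$, $F_i=F$ and $m_i=m$ that satisfies (3) and has a nonconvex set $S(p)$. If $q=0$, one can take $\kappa\equiv\kappa_0$.*

Consider all instances with Gaussian rows, $m_i\le m$, $\kappa\le\bar\kappa$ and Assumption B($1/2$). Let $p^*(m,\bar\kappa)$ be the infimum of the levels above which $S(p)$ is convex for all of them.

**Theorem 7.**

1. *For every $\bar\kappa\in(0,1]$,*
$$\lim_{m\to\infty}\frac{1-p^*(m,\bar\kappa)}{1-\Phi(m)}=\Big(\frac2{e^2}\Big)^{\bar\kappa}.$$
*In particular, the constant $2-\ln2$ in (16) cannot be lowered.*
2. *Let $d>1/2$ and $a>0$. For all large $m$ there is a Gaussian instance with $m_i=m$ that satisfies (3) and is nonconvex at $p=\Phi(m+a/m)$.*
3. *For every $p\in(1/2,1)$ there is a nonconvex instance with centred rows that satisfies (3), in each of the following cases:*
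   - *Laplace rows and $d>1/2$;*
   - *Gaussian rows and $d>2/3$;*
   - *two Student rows and $d>0$.*
4. *For Gaussian rows under Assumption B($d$) with $d<2/3$, the set $S(p)$ is convex above a threshold that depends only on $d$ and $\max_im_i$.*

*Proof.* For the Gaussian law, $M(t)\sim1/t$ and $-M'(t)=1-tM(t)\sim1/t^2$. Let $p=\Phi(m+a/m)$ and $t=m+b/m$. By (4), as $m\to\infty$,

$$\frac{1-\Phi(t)}{1-\Phi(m)}\to e^{-b},\qquad\ell(t)\to b-a,\qquad\tilde c(t)\to\frac2b,\qquad c(t)\to\frac2b,$$

locally uniformly in $b>0$.

(1) If $a>(2-\ln2)\bar\kappa$, then (16) holds for large $m$ and all $m_i\le m$. If $0<a<(2-\ln2)\bar\kappa$, use Lemma 6 with $\kappa_0=\bar\kappa$, $q=0$, $y=(1/2,1/2)$ and $z=(1,-1)$. The left side of (18) tends to $1-2\bar\kappa/(a+\bar\kappa\ln2)<0$. The required limit is therefore $e^{-(2-\ln2)\bar\kappa}$.

(2) Take $\kappa_0=1/2$, $q=1$, $z=0$ and $y_i=1/K$. Then (18) reads

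$$d\,c(t)\,\ell(t)>1,\qquad\text{where }\ell(t)=\tfrac12\ln K. \tag{19}$$

As $m\to\infty$, the left side tends to $2d\ln K/(2a+\ln K)$. This exceeds $1$ for a large fixed $K$.

(3) Let $m=0$. By (4), as $t\to\infty$, the product $c(t)\ell(t)$ tends to $2$ for the Laplace law and to $3/2$ for the Gaussian law. So (19) holds for large $K$ in the first two cases.

For the Student law with $\nu$ degrees of freedom, $M(t)/t$ and $M'(t)$ tend to $1/\nu$. Hence $c(t)\to1/\nu$. Take $\kappa_0=1/2$, $q=1$, $z=0$ and $y=(1-\delta,\delta)$. As $\delta\downarrow0$, the left side of (18) is

$$O\big(\delta\ln(1/\delta)\big)-\frac{1+o(1)}{2\nu}\,\delta\ln^2(1/\delta),$$

which is negative for small $\delta$.

(4) Uniformly for bounded $m_i$, we have $c_i(t)\sim3/t^2$ and $\Lambda_i(t)\sim t^2/2$. Also $\ell_i\le\Lambda_i$. Since $3d/2<1$, condition (15) holds once $t_i$ is large. ∎

For $a>2$, the level in part 2 lies above the threshold of [10]. Thus $1/2$ is exactly the largest $d$ for which the Gaussian case of [10, Theorem 14] holds for the set (2).

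### 2.7 Eventual convexity without a curvature assumption

By Theorem 7(3), a threshold for Student rows must use more information than $F_i$, $m_i$, $K$ and $d$. Once this is allowed, Assumption B is unnecessary. From now on, $\omega$ is an upper bound for the condition numbers of the $\Sigma_i$.

If $t_i>m_i$, every feasible point satisfies

$$\sigma_i(x)\le D_i/(t_i-m_i). \tag{20}$$

Hence $S(p)$ is empty for large $p$ unless $o\in X$.

**Theorem 8.** *Let $o\in X$, and let $\kappa$ be $C^2$ in a neighbourhood of $o$. Suppose that, for all $i$ and all large $t$, the ratio $M_i(t)/t$ is bounded and $2M_i(t)/t-M_i'(t)\le\eta_0$, where $\eta_0\ge0$ and $\eta_0\kappa(o)<1$. Then $S(p)$ is eventually convex.*

*Proof.* As in Theorem 5, we may assume $D>0$. The difference $\tilde c_i-(2M_i/t-M_i')$ tends to zero. Increase $\eta_0$ slightly. By (5), there is $e_0>0$ such that for all large $t$

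$$t\ge2m_i,\qquad c_i(t)\le\eta_0,\qquad(t-m_i)\Lambda_i'(t)\ge e_0. \tag{21}$$

Choose $\eta>\eta_0$ with $\eta\kappa(o)<1$. If $t=g_i(x)$ satisfies (21), the second inequality of (9) gives $|\beta_i|\le|s_i'|/e_0+\tau_i$. Therefore

$$\frac{\|w\|^2}{\omega\|x\|^2}\le\beta_i^2+\tau_i^2\le\frac{2s_i'^2}{e_0^2}+3\tau_i^2.$$

The first inequality of (9) now yields

$$-s_i''\ge-\eta s_i'^2+\frac{e_1\|w\|^2}{\omega\|x\|^2},\qquad e_1:=\min\Big\{\frac{(\eta-\eta_0)e_0^2}{2},\frac{e_0}3\Big\}. \tag{22}$$

By (20), for any $R>0$ and all large $p$ we may replace $X$ by its intersection with the ball $\|x\|\le R$. For small $R$ we can then take $\eta\bar\kappa<1$, with $\bar\kappa$ and bounds $L_1,L_2$ for $\|\nabla\kappa\|,\|\nabla^2\kappa\|$ that do not depend on $R$. The number $E=e_1/(\omega R^2)$ satisfies (14) when $R$ is small. Lemma 4 with $b=0$ and $\rho=\|w\|$ excludes contact points, and Lemma 1 completes the proof. ∎

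The tail condition of [10] recalled in Remark 2 gives $M_i\le t$ and $\eta_0=1$. So it is covered whenever $\kappa(o)<1$. Gaussian rows, Laplace rows and Student rows with $\nu>1$ are covered for every value of $\kappa(o)$.

If the joint law of $V$ does not depend on $x$, the copula of $Vx$ is constant along rays. A nonconstant $\kappa$ of this kind is discontinuous at $o$, so it needs separate treatment.

**Assumption C.** The function $\kappa$ is $C^2$ and positively homogeneous of degree zero on an open cone containing $X\setminus\{o\}$. For $x\in X\setminus\{o\}$ and unit vectors $e\perp x$,

$$\|x\|\,\|\nabla\kappa(x)\|\le L_1,\qquad\|x\|^2e^T\nabla^2\kappa(x)e\ge-L_2,$$

where $L_1,L_2\ge0$.

For any function $\phi$ homogeneous of degree zero, Euler's relations $\nabla\phi^Tx=0$ and $\nabla^2\phi\,x=-\nabla\phi$ give

$$\phi'=\nabla\phi^Tw_\perp,\qquad\phi''+2\beta_0\phi'=w_\perp^T\nabla^2\phi\,w_\perp. \tag{23}$$

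Thus Assumption C gives the bounds on $\kappa$ in Lemma 4, with $b=\beta_0$ and $\rho=\tau_0$.

**Theorem 9.** *Let Assumption C hold, and let $\eta\in[0,1/\bar\kappa)$ and $E$ satisfy (14). Suppose that for all $i$ and all $t>t_i$,*

$$\max\{-M_i'(t),0\}+\frac{(\omega-1)^2}{2\omega}\frac{M_i(t)}t\le\eta,\qquad\frac t{M_i(t)}\ge2\omega E. \tag{24}$$

*Then $S(p)$ is convex, whatever the $\mu_i$ and $D$. For Gaussian rows it suffices that*

$$p\ge\Phi\Big(\sqrt{2\omega\,\big(1+L_1+(L_1+L_2)\ln K\big)}\Big).$$

*Proof.* Let $I$ join two feasible points. If $o\in I$, then $D\ge0$, because $\mu_i^Tx\le D_i$ at both endpoints. In that case $P_i(rx)\ge P_i(x)$ for $0\le r\le1$, while $\kappa$ is constant on rays. So $I\subseteq S(p)$. This is the star-shapedness argument of [3]. If $D=0$ and $I$ lies in an open ray, then $\mathcal P$ is constant on $I$.

In the remaining cases $I$ is regular, and at each of its points either $\tau_0>0$ or some $s_i'\ne0$. By (10),

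$$2|(\beta-\beta_0)s'|\le\frac{g\Lambda'\tau^2}2+\frac{(\omega-1)^2}{2\omega}\frac{s'^2}{g\Lambda'}.$$

Together with (5), (8), (10) and (24), this gives $-s_i''-2\beta_0s_i'\ge-\eta s_i'^2+E\tau_0^2$. Lemmas 4 and 1 show that $I\subseteq S(p)$.

For Gaussian rows, $M\le1/t$ and $0\le-M'\le1/t^2$. Take $E=1+L_1+(L_1+L_2)\ln K$ and $\eta=1/(2E)$. Then (24) holds for $t^2\ge2\omega E$. Also $\eta/(1-\eta\bar\kappa)\le1/E$ and $L_1(1+\ln K)\le E$, so the right side of (14) is at most $E-1$. ∎

## 3 Extension to skewed distributions

### 3.1 Generalized hyperbolic rows

A vector has the law $GH_N(\lambda,\chi,\psi,\mu,\Sigma,\gamma)$ if it is distributed as $\mu+W\gamma+\sqrt W\,\Sigma^{1/2}Z$. Here $Z$ is standard normal, and $W>0$ is independent of $Z$ with density proportional to $t^{\lambda-1}e^{-(\chi/t+\psi t)/2}$. We assume $\Sigma\succ0$ and $\psi>0$. This includes the hyperbolic, normal inverse Gaussian and variance gamma laws.

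The law of $(v-\mu)^Tx/\sigma(x)$ depends on $x$, and so does the exponential rate of its tail. We therefore normalize by a different function:

$$n(x):=\frac{\sqrt{\psi\sigma(x)^2+(\gamma^Tx)^2}+\gamma^Tx}{\psi},\qquad g(x):=\frac{D-\mu^Tx}{n(x)}.$$

The function $n$ is convex, positively homogeneous of degree one, and positive away from $o$. After this normalization the tail has rate one in every direction.

**Lemma 10.** *There are $C,\delta,t_0>0$, depending only on $\lambda,\chi,\psi,\Sigma,\gamma$, such that for $x\ne o$ with $g(x)\ge t_0$ the function $s$ is $C^2$ near $x$ and*

$$-s''-2\beta_0s'\ge-\frac Cg\,s'^2+\delta g\,\tau_0^2. \tag{25}$$

*If the constants may also depend on $\mu$, then in addition*

$$-s''\ge-\frac Cg\,s'^2+\delta g\,\frac{\|w\|^2}{\|x\|^2}. \tag{26}$$

The proof is in Appendix B.

### 3.2 Convexity under arbitrary skewness

**Theorem 11.** *Let $v_i\sim GH_N(\lambda_i,\chi_i,\psi_i,\mu_i,\Sigma_i,\gamma_i)$ with $\psi_i>0$ and arbitrary $\gamma_i$.*

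1. *Under Assumption C, $S(p)$ is convex above a threshold $p^*<1$ that does not depend on the $\mu_i$ or on $D$.*
2. *Suppose instead that, for nonzero $x\in X$ near $o$, $\|x\|\,\|\nabla\kappa(x)\|$ is bounded and $\|x\|^2\nabla^2\kappa(x)$ is bounded below. Then $S(p)$ is eventually convex.*

*Proof.* Fix a large $t_*$. The probability that $(v_i-\mu_i)^Tx\le t_*n_i(x)$ is continuous and less than one on the unit sphere. So for $p$ close to one, independently of the $\mu_i$ and $D$, all feasible points satisfy

$$\mu_i^Tx+t_*n_i(x)\le D_i\qquad(1\le i\le K). \tag{27}$$

These inequalities are convex, so they hold on every segment $I$ between feasible points. Thus $g_i\ge t_*$ on $I\setminus\{o\}$.

In case 1, if $o\in I$, then (27) gives $D\ge0$. Such segments, and segments in an open ray when $D=0$, are treated as in Theorem 9. In case 2, for large $t_*$, (27) confines $S(p)$ to an arbitrarily small ball about $o$. It also gives $S(p)\subseteq\{o\}$ unless $D>0$, so we assume $D>0$ in that case.

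We check that all remaining segments are regular. At the endpoints $P_i>p$, since $K\ge2$. If the line through $I$ misses $o$, then $\tau_0>0$. By (25), $s_i''<0$ at every critical point of $s_i$, so $s_i$ is smallest at an endpoint. If the line contains $o$, we use that $P_i(rx)=\mathbb P(v_i^Tx\le D_i/r)$ is monotone in $r>0$. When $D_i>0$, it increases to $1$ as $r\downarrow0$. Hence $P_i$ is continuous and greater than $p$ on $I$.

Take $C$ and $\delta$ common to all rows, and put $\eta=C/t_*$ and $E=\delta t_*$. Then (14) holds for large $t_*$. In case 1, apply Lemma 4 with $b=\beta_0$, $\rho=\tau_0$ and (25). In case 2, apply it with $b=0$, $\rho=\|w\|/\|x\|$ and (26). There is no contact point, and Lemma 1 gives $I\subseteq S(p)$. ∎

## 4 Examples

### 4.1 An instance with Student rows

The example in [10, Section 4.1] has three Student rows with four degrees of freedom. Its data are $D=(22,27,2)$, $\mu_1=(3,-4)$, $\mu_2=(0,1)$, $\mu_3=(2,-1)$ and

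$$\Sigma_1=\begin{pmatrix}96&-11\\-11&98\end{pmatrix},\quad\Sigma_2=\begin{pmatrix}44&21\\21&92\end{pmatrix},\quad\Sigma_3=\begin{pmatrix}90&-2\\-2&24\end{pmatrix}.$$

We use the function $\kappa(x)=(x_1+10)^{-1}+(x_2+10)^{-1}$ on the disc of radius $7$, which is constructed there. The threshold reported in [10] is $0.9648$. We prove convexity for all $p\ge F(1)=0.8130\ldots$

Here $m_i<1/2$, $m_3<0.288$ and $\lambda_{\min}(\Sigma_3)>23$, and we can take $\omega=4$. By (20), $S(p)$ lies in the disc of radius $0.6$. On this disc we can take $\bar\kappa=0.213$, $L_1=0.017$ and $L_2=0$.

The ratio $M(t)/t=\int_1^\infty f(tr)/f(t)\,dr$ is decreasing, and $M(1)<0.872$. So for $t\ge1$,

$$\tilde c_i(t)=1+\frac{M(t)}t\Big(\frac{2t}{t-m_i}-\frac{5t^2}{4+t^2}\Big)<3.62,\qquad\frac{t-m_i}{M(t)}>0.57.$$

Thus (21) holds with $\eta_0=3.62$ and $e_0=0.57$. With $\eta=4$ we get $e_1>0.06$, and (22) allows $E=0.04$. The right side of (14) is below $0.036$. Lemmas 4 and 1 give the claim.

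### 4.2 Thresholds for a concave copula parameter

Let $1/\kappa$ be concave, and let $N$ and $K$ be arbitrary. For the Laplace density $e^{-|t|}/2$ we have $M\equiv1$, and (16) becomes

$$\frac{1-p}{\sqrt p}\le\frac12e^{-m}\Big(\frac2{e^2}\Big)^{\bar\kappa},\qquad m=\max_im_i.$$

For centred Gaussian rows the thresholds compare as follows.

| Result | Copula | Sufficient level |
|---|---|---|
| [3] | independence | $p>\Phi(\sqrt3)\approx0.958$ |
| [10], as stated | (3) with $d\le e^{-1}\ln(1/p)$ | $p>\Phi(\sqrt2)\approx0.921$ |
| Corollary 1 | $1/\kappa$ concave | $p\ge0.87$ |
| Corollary 1 | $1/\kappa$ concave and at least $4$ | $p\ge0.70$ |

## 5 Conclusion

For Gaussian, Laplace and related rows, a concave Gumbel–Hougaard parameter gives a convex feasible set, even at levels too low for the individual probability functions to be concave. The curvature constant $1/2$ is optimal, and the Gaussian threshold is optimal as $m\to\infty$. If the threshold may depend on the instance, smoothness of the copula parameter replaces the curvature assumption, both for elliptical rows and for skewed generalized hyperbolic rows with $\psi>0$. We have not determined $p^*(m,\bar\kappa)$ for finite $m$, and skewed rows with $\psi=0$ are not covered.

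## Appendix A Proofs for Section 2

*Proof of Lemma 2.* The product $g\sigma$ is affine, so

$$g''=-2\beta g'-g\tau^2. \tag{28}$$

Since $s''=\Lambda''g'^2+\Lambda'g''$, this gives (8).

For (9), choose coordinates in which $\Sigma$ is the identity. Write $w/\|x\|=\beta e+\tau e_\perp$, where $e=x/\|x\|$ and $e_\perp$ is a unit vector orthogonal to $e$. If $\tau=0$, take $e_\perp=o$. Put $a:=\mu^Te$ and $b:=\mu^Te_\perp$, so that $a^2+b^2\le m^2$. Then

$$g'=-(g+a)\beta-b\tau,$$

which gives the second inequality of (9). Eliminating $\beta$ from (28), we find

$$\frac{2g'^2}{g-m}-(g-m)\tau^2-g''=\frac{2(m+a)}{(g-m)(g+a)}\,g'^2-\frac{2b}{g+a}\,g'\tau+m\tau^2.$$

This quadratic form in $(g',\tau)$ is positive semidefinite, because $b^2\le2m(m+a)$ and $0<g-m\le g+a$. The first inequality of (9) follows.

For (10) we may assume $\tau_0>0$, since otherwise $\beta=\beta_0$. Restrict $\Sigma$ to the plane with orthonormal basis $x/\|x\|$, $w_\perp/\|w_\perp\|$. Let the restriction have entries $a_{jk}$ and eigenvalues $\lambda_1\le\lambda_2\le\omega\lambda_1$. Then

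$$\beta-\beta_0=\tau_0\,a_{12}/a_{11},\qquad\tau=\tau_0\sqrt{\lambda_1\lambda_2}/a_{11}.$$

Both claims follow from $|a_{12}|\le(\lambda_2-\lambda_1)/2$ and $a_{11}\le\lambda_2$. ∎

*Proof of Lemma 6.* Choose $\beta_i$ so that

$$-\Lambda'(t^{(i)})\,(t^{(i)}-m)\,\beta_i=qh_i-z_i.$$

For $\delta>0$ put

$$\sigma_i(x)^2=(x_1+\beta_ix_2)^2+\delta x_2^2,\qquad\mu_i=-m(1,\beta_i)^T,\qquad D_i=t^{(i)}-m.$$

Then $m_i=m$. Let $k$ be the local solution of $d\,kk''=k'^2$ with $k(0)=\kappa_0$ and $k'(0)=q$. It is constant if $q=0$. Put $\kappa(x):=k(x_2)$, and let $X$ be a small closed disc about $(1,0)$. On $X$, the function $\kappa$ takes values in $(0,1]$ and satisfies (3).

Consider the line $r\mapsto(1,r)$ at $r=0$. There $g_i=t^{(i)}$, $g_i'=-(t^{(i)}-m)\beta_i$ and $\tau_i^2=\delta$. By (28),

$$s_i'=qh_i-z_i,\qquad s_i''=c(t^{(i)})\,s_i'^2+O(\delta).$$

Hence $T_1=1$ at this point. By (7), $T_1'=0$, and $\kappa_0^2T_1''$ equals the left side of (18) up to $O(\delta)$. Fix $\delta$ so small that $T_1''<0$. Then $T_1(1,\pm r_0)<1$ for some small $r_0>0$.

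Now decrease $D_1$ slightly. The points $(1,\pm r_0)$ remain feasible, while their midpoint becomes infeasible. ∎

## Appendix B Proofs for Section 3

*Proof of Lemma 10.* We first expand the tail. The function $\phi(x):=\gamma^Tx/\sigma(x)$ takes values in a compact interval $J$. Put $\alpha:=\sqrt{\psi+\phi^2}$ and $\nu:=|\lambda-1/2|$. By [15, Proposition 3.13], $(v-\mu)^Tx/\sigma(x)$ has the law $GH_1(\lambda,\chi,\psi,0,1,\phi)$. For $t>0$ its density is a constant multiple of

$$\alpha^{1/2-\lambda}(\chi+t^2)^{(2\lambda-1)/4}K_\nu\big(\alpha\sqrt{\chi+t^2}\big)\,e^{\phi t}.$$

For $z>0$ the Bessel function has the representation [16, §7.3]

$$K_\nu(z)=\sqrt{\frac{\pi}{2z}}\,\frac{e^{-z}}{\Gamma(\nu+\frac12)}\int_0^\infty e^{-r}r^{\nu-1/2}\Big(1+\frac r{2z}\Big)^{\nu-1/2}dr.$$

The integral is a positive $C^\infty$ function of $1/z\in[0,\infty)$. Also $\sqrt{\chi+t^2}/t$ and $\sqrt{\chi+t^2}-t$ are $C^\infty$ functions of $1/t\in[0,\infty)$.

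Since $\sigma/n=\alpha-\phi$, the variable $(v-\mu)^Tx/n(x)$ has density $t^{\lambda-1}e^{-t}B(1/t,\phi)$ for $t>0$, where $B$ is positive and smooth on $[0,\infty)\times\mathbb R$. Its tail is $G=t^{\lambda-1}e^{-t}\tilde B(1/t,\phi)$, with

$$\tilde B(a,\phi):=\int_0^\infty e^{-r}(1+ra)^{\lambda-1}B\Big(\frac a{1+ra},\phi\Big)dr.$$

On $[0,1]\times J$, each derivative of the integrand is bounded by $e^{-r}$ times a polynomial in $r$. So $\tilde B$ is positive and smooth there. Thus $s(x)=\Lambda(g(x),\phi(x))$, where

$$\Lambda(t,\phi)=t-(\lambda-1)\ln t-\ln\tilde B(1/t,\phi)-\ln\frac{-\ln(1-G)}{G}.$$

The last term is a smooth function of $G$ that vanishes at $G=0$. It is therefore exponentially small, together with its derivatives. As $t\to\infty$ we obtain, uniformly on $J$,

$$\Lambda_t=1+O(t^{-1}),\qquad\Lambda_{tt},\Lambda_{t\phi}=O(t^{-2}),\qquad\Lambda_\phi,\Lambda_{\phi\phi}=O(1). \tag{29}$$

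We now prove (25). Write $\mathcal Df:=f''+2\beta_0f'$. The positive constants $C,\delta$ may change from line to line.

By (23), $|\phi'|\le C\tau_0$ and $|\mathcal D\phi|\le C\tau_0^2$. By homogeneity, $|n'/n-\beta_0|=|\nabla n^Tw_\perp|/n\le C\tau_0$. Since $n$ is an ellipsoidal norm plus a linear form, (10) gives $n''/n\ge\delta\tau_0^2$. The product $gn$ is affine, so

$$\mathcal Dg=-2(n'/n-\beta_0)g'-g\,n''/n\le C\tau_0|g'|-\delta g\tau_0^2.$$

By the chain rule,

$$\mathcal Ds=\Lambda_t\mathcal Dg+\Lambda_\phi\mathcal D\phi+\Lambda_{tt}g'^2+2\Lambda_{t\phi}g'\phi'+\Lambda_{\phi\phi}\phi'^2.$$

For large $g$, (29) gives $|g'|\le2|s'|+C\tau_0$, and hence

$$\mathcal Ds\le-\delta g\tau_0^2+C\big(\tau_0|s'|+\tau_0^2+s'^2/g^2\big).$$

We have $C\tau_0|s'|\le\delta g\tau_0^2/4+C^2s'^2/(\delta g)$, and $C\le\delta g/4$ for large $g$. This proves (25).

For (26), let the constants depend on $\mu$, and put $\rho:=\|w\|/\|x\|\le|\beta_0|+\tau_0$. From $g'=-\mu^Tw/n-g\,n'/n$ we get

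$$|\beta_0|\le|g'|/g+C\rho/g+C\tau_0.$$

For large $g$ this implies $|\beta_0|\le\rho\le C(|s'|/g+\tau_0)$. Hence $|2\beta_0s'|\le C(s'^2/g+\tau_0|s'|)$. Absorbing this term in (25) as above, we obtain $-s''\ge-Cs'^2/g+\delta g\tau_0^2$. Finally, the bound on $\rho$ gives $g\tau_0^2\ge g\rho^2/C-s'^2/g$, and (26) follows. ∎
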